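# Exact Thresholds for Blind Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group testing seeks $d$ defective items among $p$ from the outcomes of pooled tests. We study the blind problem, in which the law of an outcome depends on the number of defectives in the pool in a way unknown to the decoder. For $d=p^{\theta+o(1)}$ with fixed $\theta$, earlier blind guarantees were only order-optimal. We show that blindness costs nothing in the leading constant, for every $\theta\in(0,1)$ and every channel with finitely many outputs. We find the exact threshold of separate decoding under Bernoulli testing, and the exact threshold of unrestricted decoding under Bernoulli, constant-weight and spatially coupled testing. Above each threshold a decoder succeeds without being given the channel or $d$. Below it, recovery fails even when both are given. On the coupled design the decoder takes $O(p\log^2p)$ operations. The thresholds for general channels are new also when the channel is known. In particular, we remove the analytic conjecture from the recent sharp threshold for threshold group testing.

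## I. INTRODUCTION

Sparse estimation is usually analyzed under a known model for the measurements. Group testing, introduced by Dorfman [1] and surveyed in [2], is a basic example. Samples are mixed into pools, each pool is tested once, and the few defective samples must be inferred from the outcomes. We work in the following setting.

- **Sparsity regime:** there are $d=p^{\theta+o(1)}$ defectives, with $0<\theta<1$.
- **Pool design:** the $n$ pools are random and non-adaptive.
- **Channel:** the law of an outcome is an arbitrary function of the number of defectives in the pool.
- **Performance measure:** the defective set must be found exactly, with probability tending to one.

When the channel is known, sharp constants are available for a few models. The noiseless problem was settled in [6], after earlier work including [4]. Chen and Scarlett [7] found the thresholds of the Bernoulli and near-constant weight designs under symmetric noise. Coja-Oghlan et al. [8] allowed any binary noise applied to the Boolean OR, and matched their lower bound for the constant-weight design by an efficient algorithm on a spatially coupled design.

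For noiseless tests that are positive when the pool has at least $s$ defectives, van der Hofstad, Müller and Riddlesden [9] identified the constant-weight threshold. For $s\ge3$ their achievability theorem assumes an analytic conjecture, and they leave noisy versions open. The same constant is attained efficiently and unconditionally on a coupled design in [10], and related converses appear in [11]. For dilution [13] and general monotone channels [12], the bounds we know of match at best up to constant factors.

Huleihel, Elishco and Médard [3] studied decoders that do not know the channel. For the noiseless and symmetric noise models, their separate decoder matches its informed counterpart [5] as $\theta\to0$, and uses $O(d\log p)$ tests for fixed $\theta$. Their joint decoder is shown to be optimal for bounded $d$. They ask whether an unknown channel causes a loss in the constants.

We show that it does not, for any channel and any $\theta\in(0,1)$. Theorem 1 gives the exact threshold of separate decoding and attains it blindly. Theorem 2 adds a refinement step, which makes an efficient blind decoder optimal on the Bernoulli design for large $\theta$. Theorem 3, the main result, gives the exact threshold over all decoders on three designs and attains it blindly, in nearly linear time on the coupled design.

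The main difficulty is that an item takes part in only $O(\log p)$ tests, so an error exponent must be matched exactly without knowing the likelihood ratio. However, the column of a non-defective item is independent of the outcomes under every channel. We therefore test each item against this known null hypothesis with a discretized form of Hoeffding's universal test [14]. One statistic then serves every item-by-item decision.

Spatial coupling, and the removal of residual errors by expansion, come from [6], [8]. Classifying tests by their outcome and the number of previously decoded defectives is done for threshold tests in [10]. Our joint search is a penalized empirical mutual information decoder, in the line of [3], [18]. The converses build on the information-density argument of [4] and the item-swapping argument of [7], [8]. An analogous absence of loss is known in community detection [15].

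Sections II and III give the notation, the model and the decoders. Section IV states the results, Section V proves them, and Section VI concludes.

## II. NOTATION

Logarithms are natural, $[p]=\{1,\dots,p\}$, and $x\wedge y=\min\{x,y\}$. We write $H$ for entropy, $H_2$ for binary entropy, $D_{\rm KL}$ for relative entropy, and $\pi_a$ for the Poisson law of mean $a\ge0$. Limits are taken as $p\to\infty$, and w.h.p. means with probability tending to one.

We use three standard facts.

- The sum of $r$ samples drawn without replacement from a finite list of reals has moment generating function at most that of the sum drawn with replacement [16, Theorem 4].
- If changing the $k$th of several independent variables changes a function by at most $c_k$, the function deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-2\epsilon^2/\sum_kc_k^2)$ [17].
- If two laws on $M$ letters are within total variation $\epsilon\le1/4$, their entropies differ by $O(\epsilon\log(M/\epsilon))$ [18].

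## III. PROBLEM FORMULATION

The defective set $D$ is uniform among the $d$-subsets of $[p]$, where $d=p^{\theta+o(1)}$ and $\theta\in(0,1)$ is fixed. Independently of $D$, the design gives each item $j$ a set of tests $\partial j\subseteq[n]$, called its column. Let $N_i(S)$ be the number of items of $S$ in test $i$. Given $D$ and the design, the outcomes are independent, with
$$Y_i\sim W_{N_i(D)}.$$
The channel $W=(W_0,W_1,\dots)$ is any fixed sequence of laws on a finite set $\mathcal Y$, not all equal. It need not be monotone. A decoder sees the design and the outcomes and returns $\hat D$. Its error probability is $P_e=\mathbb P(\hat D\ne D)$.

The designs have a density parameter $q$. Throughout,
$$dq\to\nu\in(0,\infty),\qquad n=(c+o(1))\,d\log p,\qquad \Delta:=nq=(c\nu+o(1))\log p,$$
where $c>0$ is a constant. Put $L=\lceil\log\log\log p\rceil$. In each of the following designs the columns are i.i.d.

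1) *Bernoulli design.* Each item joins each test independently with probability $q$.

2) *Constant-weight design.* Each item joins a uniform set of $r=\lfloor\Delta\rfloor$ tests.

3) *Coupled design.* Let $\ell=L^3$ and $r=\lfloor\Delta/L\rfloor$. There are *main blocks* $F_1,\dots,F_\ell$, indexed modulo $\ell$, and *seed blocks* $F_{u,v}$ for $u,v\in[L]$. The blocks are disjoint sets of $\lfloor n/(L^3+L^2)\rfloor$ tests each, and the remaining tests are empty. Item $j$ receives a uniform group $g(j)\in[\ell]$ and joins a uniform $r$-subset of each of $F_{g(j)},\dots,F_{g(j)+L-1}$. If $g(j)\le L$, it is a *seed item* and also joins a uniform $\lfloor ru/L\rfloor$-subset of every $F_{u,v}$. These choices are independent.

In the first two designs all $n$ tests form one main block. We call the last two *fixed-weight* designs. Let $r_F$ be the expected number of tests joined in block $F$ by an item that uses $F$, and let $q_F=r_F/|F|$.

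**The score.** Fix an item $j$ and a set $S$ of items. Give test $i$ the label $(N_i(S\setminus\{j\})\wedge L,\;Y_i)$. Let $h_F(z)$ count the tests of $F\cap\partial j$ with label $z$, and let $m_F(z)$ be $q_F$ times the number of tests of $F$ with label $z$. With $G=\{k/L:k\in\mathbb Z,\ |k|\le L^2\}$, define
$$T_j(S)=\sum_F\sum_z\max_{x\in G}\big[x\,h_F(z)-(e^x-1)\,m_F(z)\big],\tag{1}$$
where $F$ runs over the main blocks used by $j$. The *seed score* of a seed item is the same sum over the seed blocks, with $S=\emptyset$. Optimizing over all real $x$ would give $h\log(h/m)-h+m$, so the score measures how far the labels seen by $j$ are from those seen by a random column.

Set
$$\tau=\frac{\log p}{L},\qquad\gamma_1=\log(pq)+\tau,\qquad\gamma_2=\log p+\tau.$$
To *refine* an estimate is to apply the map $S\mapsto\{j:T_j(S)>\gamma_2\}$ to it $\lceil\log_2p\rceil$ times.

**Separate decoding.** Return $\{j:T_j(\emptyset)>\gamma_2\}$.

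**Two-stage decoding.** Refine $\{j:T_j(\emptyset)>\gamma_1\}$.

**Joint decoding.** Let $K=\lceil\log p\rceil$, and let $\hat H(S)$ be the empirical conditional entropy of $Y_i$ given $N_i(S)\wedge K$, over $i\in[n]$. Refine a minimizer over $S\subseteq[p]$ of
$$n\hat H(S)+\gamma_1|S|.\tag{2}$$

**Sequential decoding** (coupled design). Accept the seed items whose seed score exceeds $\gamma_1$. For $g=L+1,\dots,\ell$, let $S_g$ be the set of accepted items in groups $g-L+1,\dots,g-1$, and accept the items $j$ of group $g$ with $T_j(S_g)>\gamma_1$. Refine the set of all accepted items.

None of these decoders uses $W$, $d$ or $\theta$.

## IV. MAIN RESULTS

For $a,b\ge0$, define $V_k^b=\sum_u\pi_b(u)W_{k+u}$ and
$$P_{a,b}(k,y)=\pi_a(k)V_k^b(y),\qquad Q_{a,b}(k,y)=\pi_a(k)V_{k+1}^b(y),\qquad J(a,b)=D_{\rm KL}(Q_{a,b}\|P_{a,b}).$$
These are the limiting label laws seen by a non-defective and by a defective item when a test contains, on average, $a$ other defectives that are known and $b$ that are not. Let $I>0$ be the mutual information between $N\sim\pi_\nu$ and $Y\sim W_N$.

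Put $\Phi(x)=1-x$ for the Bernoulli design and $\Phi(x)=-\log x$ for the fixed-weight designs. Define
$$\rho_t(P,Q)=\sum_zP(z)^tQ(z)^{1-t},\qquad c(P,Q)=\inf_{0<t<1}\frac{\theta+(1-\theta)t}{\nu\,\Phi(\rho_t(P,Q))},\tag{3}$$
with $1/0=\infty$ and $1/\infty=0$. Our thresholds are
$$c_{\rm sep}=c(P_{0,\nu},Q_{0,\nu}),\qquad c_{\rm loc}=c(P_{\nu,0},Q_{\nu,0}),\qquad c^*=\max\Big\{\frac{1-\theta}{I},\ c_{\rm loc}\Big\}.$$

### A. Separate Decoding

A decoder is *separate* if its decision on item $j$ depends only on $j$, $\partial j$ and the outcomes.

**Theorem 1.** *Consider the Bernoulli design and any channel. If $c>c_{\rm sep}$, the separate decoder of Section III has $P_e\to0$. If $c<c_{\rm sep}$, every separate decoder has $P_e\to1$, even if it knows $W$ and $d$.*

**Theorem 2.** *On the Bernoulli and constant-weight designs, the two-stage decoder has $P_e\to0$ if*
$$c>\max\Big\{\frac{1-\theta}{\nu J(0,\nu)},\ c_{\rm loc}\Big\}.$$

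On the Bernoulli design $c_{\rm loc}\ge\theta/\nu$, so the second term dominates when $\theta\ge1/(1+J(0,\nu))$. By the next theorem, this efficient decoder is then optimal among all decoders.

### B. Joint and Sequential Decoding

**Theorem 3.** *Fix any channel, any $\theta\in(0,1)$ and any $\nu>0$.*

1. *If $c>c^*$, the joint decoder has $P_e\to0$ on the Bernoulli and constant-weight designs.*
2. *If $c>c^*$, the sequential decoder has $P_e\to0$ on the coupled design. It uses $O(p\log^2p)$ arithmetic operations.*
3. *If $c<c^*$, then on each of the three designs every decoder has $P_e\to1$, even if it knows $W$ and $d$.*

In each statement $c^*$ is computed with the function $\Phi$ of the design in question.

### C. Comparison and Examples

*1) The limit $\theta\to0$.* The function $1-\rho_t(P_{0,\nu},Q_{0,\nu})$ is concave in $t$ and vanishes at $0$ with slope $J(0,\nu)$. Hence $c_{\rm sep}\to1/(\nu J(0,\nu))$ as $\theta\to0$. This recovers the bound $n\sim\log p/I(X_1;Y)$ of [3, Corollary 3], where $X_1$ indicates whether a given defective is in the test.

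*2) Noise applied to the OR.* Suppose $W_1=W_2=\cdots$. Then
$$\rho_t(P_{\nu,0},Q_{\nu,0})=1-e^{-\nu}+e^{-\nu}\sum_yW_0(y)^tW_1(y)^{1-t}.$$
For binary outputs, (3) is the dual form of the optimization problems in [7], [8] (see Lemma 7). Theorem 3 reaches those informed thresholds blindly. For small $\theta$ it is optimal over all designs.

**Corollary 1.** *Let the OR be flipped with probability $\mu\in[0,1/2)$. If $\nu=\log2$ and $\theta\le1/40$, then on all three designs $c^*=(1-\theta)/(\log2-H_2(\mu))$.*

By Fano's inequality no design, adaptive or not, has a smaller constant. Thus one design and one nearly linear-time decoder are optimal for every noise level.

*Proof of Corollary 1.* Here $I=\log2-H_2(\mu)$. Write $\mu=1/(1+e^{2x})$, with $\mu=0$ as the limit $x\to\infty$. Then $I=x\tanh x-\log\cosh x$, and
$$1-\rho_t=\frac12\Big(1-\frac{\cosh((1-2t)x)}{\cosh x}\Big)\ge2t(1-t)\Big(1-\frac1{\cosh x}\Big)\ge2t(1-t)I.$$
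The first inequality uses $\cosh(sx)-1\le s^2(\cosh x-1)$ for $|s|\le1$. The second follows by comparing derivatives, since $\sinh x\ge x$. As $\Phi(\rho_t)\ge1-\rho_t$, we get $c_{\rm loc}\le(1-\theta)/I$ whenever $\theta/(1-\theta)\le2t(1-t)\log2-t$. At $t=1/7$ the right side exceeds $1/39$. ∎

*3) Dilution.* If each defective is missed independently with probability $\mu\in(0,1)$, then $W_k(0)=\mu^k$. The threshold $c^*$ is given by
$$I=H_2(e^{-\nu(1-\mu)})-\sum_k\pi_\nu(k)H_2(\mu^k),\qquad\rho_t=\sum_k\pi_\nu(k)\big[\mu^{k+1-t}+(1-\mu^k)^t(1-\mu^{k+1})^{1-t}\big].$$

*4) Threshold tests.* If $Y_i=\mathbb 1\{N_i(D)\ge s\}$, then on the fixed-weight designs
$$c^*=\max\Big\{\frac{1-\theta}{H_2(\sum_{k<s}\pi_\nu(k))},\ \frac{\theta}{-\nu\log(1-\pi_\nu(s-1))}\Big\}.$$
With Remark 1 in Section V, this proves [9, Theorem 1.3(b)] for all $s$ without assuming [9, Conjecture 1.2]. Theorem 3 also covers noisy threshold tests.

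## V. PROOFS OF MAIN RESULTS

### A. Auxiliary Results

In the achievability proofs we condition on $D$. Generate a table of independent variables $Y_i(k)\sim W_k$, independent of the design, and set $Y_i=Y_i(N_i(D))$. Put $\delta=(\log p)^{-1/4}$.

For a suitable $\bar w=O(\log p)$, with probability $1-O(p^{-3})$ every item is in at most $\bar w$ main tests. This follows from Chernoff's bound for the Bernoulli design and is deterministic otherwise. Also $q_F=O(L^2/d)$ for every block.

Suppose that $j$ uses block $F$, and that the reals $(x_i)_{i\in F}$ are fixed before its tests are drawn. With $\beta=|F|^{-1}\sum_{i\in F}e^{x_i}$,
$$\mathbb E\exp\Big(\sum_{i\in F\cap\partial j}x_i\Big)\le e^{-r_F\Phi(\beta)}\le e^{r_F(\beta-1)}.\tag{4}$$
For the Bernoulli design this follows from $1+x\le e^x$. Otherwise it is Hoeffding's comparison with sampling with replacement.

**Lemma 1.** *Let $j\notin D$. Let $S$ depend only on the columns and groups of the defectives and on the group of $j$. For large $p$ and every $\gamma$, we have $\mathbb P(T_j(S)\ge\gamma)\le e^{-\gamma}\log p$. The same bound holds for the seed score.*

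*Proof.* Condition on everything except the tests drawn by $j$. This fixes all labels. The score is the maximum, over $G$-valued functions $f$ of the block and the label, of
$$\sum_F\Big[\sum_{i\in F\cap\partial j}f_i-q_F\sum_{i\in F}(e^{f_i}-1)\Big],\tag{5}$$
where $f_i$ is the value of $f$ at test $i$. By (4), the exponential of (5) has mean at most one. There are at most $(2L^2+1)^{L^2(L+1)|\mathcal Y|}\le\log p$ functions $f$. Apply Markov's inequality and a union bound. ∎

**Lemma 2.** *Fix $D'\subseteq D$ with $|D'|\sim d$. With probability $1-O(p^{-3})$, the empirical laws over $i\in F$ of*
$$z_i^-=\big(N_i(A),Y_i(N_i(D'))\big)\quad\text{and}\quad z_i^+=\big(N_i(A),Y_i(N_i(D')+1)\big)$$
*are within total variation $o(1)$ of $P_{a,b}$ and $Q_{a,b}$ respectively, uniformly over these cases:*

1. *$F$ is a main block, $A=D'$, and $(a,b)=(\nu,0)$.*
2. *$F$ is a main block, $A=\emptyset$, and $(a,b)=(0,\nu)$.*
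3. *$F=F_{g+u-1}$ with $L<g\le\ell$ and $u\in[L]$, the set $A$ is the part of $D'$ in groups $g-L+1,\dots,g-1$, and $(a,b)=(\nu-\nu u/L,\ \nu u/L)$.*
4. *$F=F_{u,v}$, $A=\emptyset$, and $(a,b)=(0,\nu u/L)$.*

*Proof.* Fix $i\in F$. Independently of the others, each item of $D'$ contributes to $N_i(A)$ with probability $(a+o(1))/d$, to $N_i(D'\setminus A)$ with probability $(b+o(1))/d$, and otherwise to neither. In case 3 this holds because $L-u$ of the $L$ groups using $F$ are counted in $A$. Poisson approximation gives the claim for the expected empirical laws.

Now consider the frequency of one label. In the Bernoulli design it is an average of $n$ independent indicators. In the other designs, one item changes it by at most $2\Delta/|F|$, and one row of the table by at most $1/|F|$. In both cases a deviation of $(\log p)^{-2}$ has probability at most $\exp(-d^{1-o(1)})$. Take a union bound over the cases and over the labels whose first coordinate is at most $\log p$. These labels carry mass $1-o(1)$ under the limiting laws, which proves the lemma. ∎

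The next lemma is proved in Appendix A.

**Lemma 3.** *We have $\int_0^\nu J(\nu-\lambda,\lambda)\,d\lambda=I$. Moreover, $J(0,\lambda)>0$ for all but finitely many $\lambda\in(0,\nu]$.*

We define an *ideal score* $T_j^*$ and a constant $\Gamma$. In the Bernoulli and constant-weight designs, $T_j^*=T_j(\emptyset)$ and $\Gamma=\nu J(0,\nu)$. In the coupled design, let $D_g$ be the set of defectives in groups $g-L+1,\dots,g-1$. There $T_j^*$ is the seed score for seed items and $T_j(D_{g(j)})$ for other items, and $\Gamma=I$.

**Lemma 4.** *Each of the following holds for some $\kappa>0$, all large $p$ and all $j\in D$.*

1. *If $c\Gamma>1-\theta$, then $\mathbb P\big(T_j^*<(1-\theta+\kappa)\log p\big)\le p^{-\kappa}$.*
2. *If $c>c_{\rm loc}$, then $\mathbb P\big(T_j(D)<(1+\kappa)\log p\big)\le p^{-\theta-\kappa}$. If $c>c_{\rm sep}$, the same holds for $T_j(\emptyset)$.*

*Proof.* Condition on the table, the other items and the group of $j$. Assume the event of Lemma 2 for $D'=D\setminus\{j\}$. Let $P_F,Q_F$ be the limiting laws for the blocks entering the score, and let $w=\sum_Fr_F$. Then $w\sim\Delta$, except for the seed score, where $w\sim L\Delta/2$.

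Before truncation at $L$, the label of test $i$ is $z_i^+$ if $i\in\partial j$ and $z_i^-$ otherwise. Let $f_F(k,y)$ be uniformly bounded functions that do not depend on $k$ once $k\ge M$, for a constant $M$. Round them up to $G$ and substitute in (5). Outside an event of probability $O(p^{-3})$,
$$\text{score}\ \ge\ \sum_F\Big[\sum_{i\in F\cap\partial j}f_F(z_i^+)-r_F\big(\mathbb E_{P_F}e^{f_F}-1\big)\Big]-o(w).\tag{6}$$
Indeed, rounding costs $O(w/L)$. Replacing the labels by $z_i^-$ in the second sum of (5) costs $O(|\partial j|L^2/d)=o(1)$. Replacing their empirical laws by $P_F$ costs $o(w)$.

For $(P,Q)=(P_{a,b},Q_{a,b})$, let $f^M(k,y)$ be $\log(Q/P)(k,y)$ clipped to $[-M,M]$ when $k<M$. Set $f^M=0$ when $k\ge M$ or both masses vanish. Then
$$J_M(a,b):=\mathbb E_Qf^M-\mathbb E_P(e^{f^M}-1)=\sum_{k<M,\,y}\ \max_{|x|\le M}\big[xQ(k,y)-(e^x-1)P(k,y)\big].$$
The last expression shows that $J_M$ is nonnegative and continuous in $(a,b)$, and increases to $J$ as $M\to\infty$.

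*Part 1.* In each block use the corresponding $f^M$. The sum $\sum_F\sum_{i\in F\cap\partial j}f_F(z_i^+)$ has mean $\sum_Fr_F\mathbb E_{Q_F}f_F+o(w)$. Apply (4) with $x_i=-sf_F(z_i^+)$, where $0<s\le1/M$. The sum falls $\epsilon w$ below its mean with probability at most $\exp(-s\epsilon w+s^2M^2w)$, which is $e^{-\Omega(w)}$ for small fixed $s$. So for any fixed $\epsilon>0$, with probability $1-p^{-\Omega(1)}$,
$$T_j^*\ge\sum_Fr_FJ_M(a_F,b_F)-2\epsilon w.$$

In the first two designs the sum equals $(c\nu J_M(0,\nu)+o(1))\log p$. For a non-seed item of the coupled design it is a Riemann sum, equal to
$$\Big(c\int_0^\nu J_M(\nu-\lambda,\lambda)\,d\lambda+o(1)\Big)\log p.$$
By monotone convergence and Lemma 3, in both cases the coefficient exceeds $1-\theta$ for large $M$. For a seed item the sum is $L\Delta\big(\int_0^1xJ_M(0,\nu x)\,dx+o(1)\big)$. This integral is positive for large $M$ by Lemma 3, and $L\to\infty$. Fixing $M$ large and then $\epsilon$ small proves Part 1.

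*Part 2.* Let $(P,Q)$ be the pair defining $c_{\rm loc}$ or $c_{\rm sep}$. Choose $t\in(0,1)$, $\beta\in(\rho_t(P,Q),1)$ and $\kappa\in(0,1)$ such that
$$c\nu\Phi(\beta)>\theta+(1-\theta)t+2\kappa.$$
Both $\mathbb E_Pe^{(1-t)f^M}$ and $\mathbb E_Qe^{-tf^M}$ tend to $\rho_t$ as $M\to\infty$, by dominated convergence with dominating function $P+Q$. Fix $f=f^M$ for which both are below $\beta$.

Let $Z$ be the sum of $f(z_i^+)$ over the main tests of $j$. By (4) and Markov's inequality,
$$\mathbb P\big(Z<(1-\theta)\log p\big)\le p^{t(1-\theta)}e^{-w\Phi(\beta)}\le p^{-\theta-2\kappa+o(1)}.$$
Apply (6) to $(1-t)f$ in the Bernoulli design, and to $(1-t)f-\log\beta$ in the fixed-weight designs. In both cases the score is at least $(1-t)Z+w\Phi(\beta)-o(w)$. When $Z\ge(1-\theta)\log p$, this is at least $(1+2\kappa-o(1))\log p$. ∎

The decoders compute scores from estimates that depend on the data. The following uniform statement, proved in Appendix B, handles that dependence.

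**Lemma 5.** *W.h.p., for all $S,S'$ with $|S\triangle S'|\le\delta d$, at most $|S\triangle S'|/2$ items $j$ satisfy $|T_j(S)-T_j(S')|>\tau/2$.*

**Lemma 6.** *If $c>c_{\rm loc}$, then w.h.p. refinement maps every $S$ with $|S\triangle D|\le\delta d$ to $D$.*

*Proof.* By Lemma 1, the probability that some $j\notin D$ has $T_j(D)\ge\gamma_2-\tau/2$ is at most $e^{-\tau/2}\log p\to0$. By Lemma 4, w.h.p. every $j\in D$ has $T_j(D)>\gamma_2+\tau/2$. One round applied to $S$ can therefore misclassify $j$ only if $|T_j(S)-T_j(D)|>\tau/2$. By Lemma 5 each round at least halves the number of errors, so none remain after $\lceil\log_2p\rceil$ rounds. ∎

### B. Proof of Theorem 1 (Achievability) and Theorem 2

Let $c>c_{\rm sep}$. By Lemmas 1 and 4, the separate decoder has $P_e\le e^{-\tau}\log p+dp^{-\theta-\kappa}\to0$.

Next, call $j$ *bad* if $j\notin D$ and $T_j^*>\gamma_1-\tau/2$, or if $j\in D$ and $T_j^*\le\gamma_1+\tau/2$. Suppose $c\Gamma>1-\theta$. Since $\gamma_1=(1-\theta+o(1))\log p$, Lemmas 1 and 4 bound the expected number of bad items by $q^{-1}e^{-\tau/2}\log p+dp^{-\kappa}$. Hence, in each of the three designs, w.h.p.
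$$\#\{\text{bad items}\}\le de^{-\tau/3}.\tag{7}$$
The first stage of the two-stage decoder errs only on bad items, and $e^{-\tau/3}\le\delta$. Lemma 6 now gives Theorem 2. ∎

### C. Proof of Theorem 3 (Achievability)

**Part 1.** By Lemma 6 it suffices to show that w.h.p. every minimizer of (2) is within distance $\delta d$ of $D$.

A constant-weight column is a Bernoulli$(r/n)$ column conditioned on having weight $r$. That event has probability $\Omega(r^{-1/2})\ge1/\log p$. We may therefore bound expectations of nonnegative functions of $k$ columns as if the columns were Bernoulli, at the cost of a factor $(\log p)^k$. The information quantities below refer to one test under the Bernoulli law, and $X_A$ denotes its entries on $A$.

*Step 1: subsets of $D$.* For $A\subseteq D$, the pairs $(N_i(A)\wedge K,Y_i)$ are i.i.d. on $O(\log p)$ letters. Take a union bound over the subsets of this alphabet. The empirical law is farther than $(\log p)^{-2/5}$ from the true law, in total variation, with probability at most
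$$2^{O(\log p)}\exp\big(-2n(\log p)^{-4/5}\big)=\exp\big(-\Omega(d(\log p)^{1/5})\big).$$
This remains $o(1)$ after multiplication by $(2\log p)^d$. So w.h.p., uniformly over $A\subseteq D$,
$$\hat H(A)=H(Y\mid N(A)\wedge K)+o\big((\log p)^{-1/3}\big).$$

We have $H(Y\mid N(A)\wedge K)\ge H(Y\mid X_A)$. Since $\mathbb P(N(D)\ge K)=O(1/\log p)$, we also have $H(Y\mid N(D)\wedge K)\le H(Y\mid X_D)+O(1/\log p)$.

Number the defectives $1,\dots,d$. By independence and symmetry, the terms
$$I(X_k;Y\mid X_1,\dots,X_{k-1})=I(X_k;Y,X_1,\dots,X_{k-1})$$
are nondecreasing in $k$. With $s=|D\setminus A|$, the chain rule gives $H(Y\mid X_A)-H(Y\mid X_D)\ge(s/d)I(X_D;Y)$. Also $I(X_D;Y)\to I$ by Poisson approximation. Hence w.h.p., for all $A\subseteq D$,
$$n[\hat H(A)-\hat H(D)]\ge s(cI-o(1))\log p-d(\log p)^{2/3}.\tag{8}$$

*Step 2: adding non-defectives.* Condition on the defective columns and the outcomes, and assume (8). Fix $A\subseteq D$ and $B\subseteq[p]\setminus D$, and put $s'=|B|$.

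Let $\mathcal U$ be the set of all possible empirical conditional laws on $\{0,\dots,K\}\times\mathcal Y$, with unobserved rows filled in a fixed way. Then $|\mathcal U|\le(n+1)^{(K+1)|\mathcal Y|}=e^{O(\log^2p)}$, and
$$e^{-n\hat H(A\cup B)}\le\sum_{U\in\mathcal U}\prod_iU\big(Y_i\mid(N_i(A)+N_i(B))\wedge K\big).$$
Averaging a product over Bernoulli columns for $B$ gives $\prod_i\bar U(Y_i\mid N_i(A)\wedge K)$ for some conditional law $\bar U$. This is at most $e^{-n\hat H(A)}$, because the empirical law maximizes the likelihood.

By Markov's inequality, $A\cup B$ does at least as well as $D$ in (2) with probability at most
$$|\mathcal U|(\log p)^{s'}\exp\big(-n[\hat H(A)-\hat H(D)]+\gamma_1(s-s')\big)\le(pq)^{-s'}\exp\Big(2d(\log p)^{2/3}-\frac{(s+s')\tau}2\Big).$$
Here we used (8), $cI>1-\theta$ and $\log\log p\le\tau/2$.

There are $2^d$ sets $A$, and $\sum_B(pq)^{-|B|}\le e^{1/q}=e^{O(d)}$. Finally, $\delta\tau=(\log p)^{3/4}/L$ grows faster than $(\log p)^{2/3}$. The union bound over all pairs with $s+s'>\delta d$ therefore tends to zero.

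**Part 2.** Assume (7) and the event of Lemma 5. Let $\mathcal E_g$ be the number of items in groups $1,\dots,g$ misclassified before refinement. Misclassified seed items are bad. A misclassified item $j$ of group $g>L$ is bad or satisfies $|T_j(S_g)-T_j(D_g)|>\tau/2$. Since $|S_g\triangle D_g|\le\mathcal E_{g-1}$, Lemma 5 gives
$$\mathcal E_g\le\tfrac32\mathcal E_{g-1}+\#\{\text{bad items in group }g\}$$
whenever $\mathcal E_{g-1}\le\delta d$. As $(3/2)^\ell e^{-\tau/3}\le\delta$ for large $p$, induction gives $\mathcal E_\ell\le\delta d$. Lemma 6 then gives exact recovery.

For a given $S$, all counts $N_i(S)$ and block histograms take $O(p\log p)$ operations. Each score then takes $O(|\partial j|)+L^{O(1)}$ operations, because removing $j$ changes labels only on $\partial j$. There are $O(\log p)$ such passes. The seed scores are computed once, in $O(pL\log p)$ operations. The total is $O(p\log^2p)$. ∎

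**Remark 1.** In [9] each item draws $r$ tests with replacement, and repetitions are counted. Part 1 holds for that design too, with $\partial j$ a multiset. The first inequality in (4) becomes an equality, and in Lemma 2 the count $N_i(D')$ is Binomial$(r|D'|,1/n)$. A column has $k$ or more repeated draws with probability at most $(r^2/n)^k$, so with probability $1-O(p^{-3})$ every column has $O(1)$ of them. They change (6), and the intersection sizes in Appendix B, by $O(1)$. Finally, a column is a vector of i.i.d. Poisson$(r/n)$ entries conditioned on an event of probability $\Omega(r^{-1/2})$, and Steps 1 and 2 apply unchanged to such entries.

### D. Proof of the Converses in Theorems 1 and 3

For a finitely supported nonnegative measure $R$ of total mass $|R|$, put
$$\Psi(R,P)=\sum_zR(z)\log\frac{R(z)}{P(z)}-|R|+1.$$

**Lemma 7.** *Let $(P,Q)$ be the pair defining $c_{\rm loc}$ or $c_{\rm sep}$, and let $c<c(P,Q)$. There is a finitely supported $R$ on $\{PQ>0\}$, with $|R|=1$ in the fixed-weight designs, such that*
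$$\eta_P:=1-c\nu\Psi(R,P)>0,\qquad\eta_Q:=\theta-c\nu\Psi(R,Q)>0.$$

*Proof.* For some $\epsilon>0$ we have $c\nu\Phi(\rho_t)\le\theta+(1-\theta)t-2\epsilon$ on $(0,1)$. In the fixed-weight designs this keeps $\rho_t$ bounded away from zero.

Let $\Omega=\{(k,y):k\le M,\ P(k,y)Q(k,y)>0\}$ and $\rho_t'=\sum_\Omega P^tQ^{1-t}$. Then $0\le\rho_t-\rho_t'\le\sum_{k>M}\pi_\nu(k)$ on $(0,1)$. So for large $M$,
$$c\nu\Phi(\rho_t')\le\theta+(1-\theta)t-\epsilon\qquad\text{for all }t\in[0,1],$$
where the endpoints follow by continuity.

Let $R$ range over the measures on $\Omega$ of mass at most one in the Bernoulli design, and of mass exactly one otherwise. The minimum of $t\Psi(R,P)+(1-t)\Psi(R,Q)$ is $\Phi(\rho_t')$. It is attained at $P^tQ^{1-t}$ in the first case and at its normalization in the second. The function
$$t[c\nu\Psi(R,P)-1]+(1-t)[c\nu\Psi(R,Q)-\theta]$$
is continuous, convex in $R$ and affine in $t$, on compact convex sets. Its max-min is at most $-\epsilon$. By the minimax theorem, some $R$ makes both brackets at most $-\epsilon$. ∎

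Fix such an $R$. Choose a nonnegative integer vector $h=r_FR+O(1)$ on its support, where $F$ is a main block. In the fixed-weight designs require $\sum_zh(z)=r$. Say that an item *fits* a labeling of the tests if it is not a seed item and its tests have label histogram exactly $h$ in each of its main blocks.

If the labels in every main block have empirical law within $o(1)$ of $Q$, then a fresh column fits with probability
$$\exp\big(-\Delta\Psi(R,Q)+o(\Delta)\big).\tag{9}$$
The same holds with $P$ in place of $Q$. To see this, note that $r_F^2/|F|\to0$. Up to a factor $e^{o(r_F)}$, the probability of the histogram $h$ in one block is therefore $e^{-\Delta}\prod_z(\Delta Q(z))^{h(z)}/h(z)!$ in the Bernoulli design, and $r!\prod_zQ(z)^{h(z)}/h(z)!$ otherwise. Stirling's formula and multiplication over the blocks give (9).

**Lemma 8.** *Let $A=D$ for the pair defining $c_{\rm loc}$, and $A=\emptyset$ for the pair defining $c_{\rm sep}$. W.h.p. at least $p^{\eta_Q-o(1)}$ defectives $j$ fit their own labeling $(N_i(A\setminus\{j\}),Y_i)$.*

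*Proof.* Split $D$ into $D'$ and $D''$ with $|D''|=\lfloor d/\log^2p\rfloor$. Reveal the table and the columns of $D'$, and label test $i$ by $(N_i(A\cap D'),Y_i(N_i(D')+1))$. By Lemma 2 and (9), w.h.p. the number of items of $D''$ fitting this labeling is binomial with a mean $\xi=p^{\eta_Q+o(1)}$.

A fitting column has $O(\log p)$ tests, all in main blocks. It meets another column of $D''$ with conditional probability $O(|D''|\log p/d)=o(1)$. By Chebyshev's and Markov's inequalities, w.h.p. at least $\xi/2$ items fit and meet no other column of $D''$. On the tests of such an item, the two labelings agree. ∎

**Theorem 3, Part 3, when $c<c_{\rm loc}$.** Reveal the defective columns and the outcomes, and choose a defective $j$ given by Lemma 8. Label the tests outside $\partial j$ by $(N_i(D),Y_i)$, and give the tests of $\partial j$ a new label. By Lemma 2, the empirical law in every main block is within $o(1)$ of $P_{\nu,0}$. The non-defective columns are still independent, so by (9), w.h.p. $p^{\eta_P+o(1)}$ of them fit.

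Let $j'$ be one of these. Its column is disjoint from $\partial j$. Replace $j$ by $j'$ in $D$. A test of $j'$ with label $(k,y)$ multiplies the likelihood by $W_{k+1}(y)/W_k(y)$. A test of $j$ with label $(k,y)$ in its own labeling multiplies it by the reciprocal. These factors are positive and finite, and the two histograms are equal, so the likelihood is unchanged.

Thus w.h.p. the posterior probability of $D$ is at most $p^{-\eta_P/2}$. Every decoder succeeds with probability at most $p^{-\eta_P/2}+o(1)$.

**Theorem 3, Part 3, when $cI<1-\theta$.** Delete from $\mathcal Y$ the letters that no $W_k$ produces. Then $V=V_0^\nu$ is positive, and $\iota(k,y)=\log(W_k(y)/V(y))$ is bounded above. Its mean under $P_{\nu,0}$ is $I$. Choose $\epsilon>0$ with $c(I+\epsilon)<1-\theta$.

Apply Lemma 2 to the bounded function $\max\{\iota,-M\}$ for large $M$. Only $o(n)$ tests lie outside the main blocks, so w.h.p. $\sum_i\iota(N_i(D),Y_i)\le n(I+\epsilon)$. On this event the likelihood of the outcomes is at most $e^{n(I+\epsilon)}\prod_iV(Y_i)$. For a given design, each outcome vector is decoded to one set. Summing over sets and outcome vectors gives
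$$\mathbb P(\hat D=D)\le o(1)+e^{n(I+\epsilon)}\Big/\binom pd\to0.\qquad∎$$

**Theorem 1, converse.** Let $c<c_{\rm sep}$ and take $R$ from Lemma 7. Under the Bernoulli design, the outcome vector $\mathbf Y$ is independent of $D$. Let $\alpha_j(\mathbf y)$ be the probability that the rule for item $j$ accepts a fresh column when the outcomes are $\mathbf y$. Put $\alpha(\mathbf y)=\sum_j\alpha_j(\mathbf y)$, and condition on $\mathbf Y=\mathbf y$.

Suppose $\alpha(\mathbf y)>\log p$. By Markov's inequality, $\sum_{j\notin D}\alpha_j\ge\alpha/2$ except with probability at most $2d/p$. The non-defective columns are independent and fresh. So all of them are rejected with probability at most $2d/p+p^{-1/2}$.

Suppose instead that $\alpha(\mathbf y)\le\log p$. By Lemma 2 we may assume that the empirical law of $\mathbf y$ is within $o(1)$ of $V_0^\nu$. Let $U$ be the law of one outcome. Let $U_1$ and $U_0$ be its laws given that a fixed defective is, or is not, in the test. Then $U\to V_0^\nu$ and $U_1\to V_1^\nu$. Given $j\in D$ and $\mathbf y$, the column of $j$, viewed as a vector $\mathbf x\in\{0,1\}^n$, has density
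$$\Lambda(\mathbf x)=\prod_i\frac{U_{x_i}(y_i)}{U(y_i)}$$
with respect to a fresh column.

Since $U=qU_1+(1-q)U_0$,
$$\log\frac{U_0}{U}\le\frac q{1-q}\Big(1-\frac{U_1}U\Big).$$
The function $1-U_1/U$ is bounded and has mean zero under $U$. Hence the tests outside a fitting column contribute at most $o(\Delta)$ to $\log\Lambda$. The tests inside it contribute $\Delta[\Psi(R,P)-\Psi(R,Q)]+o(\Delta)$. So every fitting column has $\Lambda\le p^{1-\theta+\eta_Q-\eta_P+o(1)}$.

The expected number of defectives that fit and are accepted is therefore at most
$$\frac dp\,\alpha(\mathbf y)\,p^{1-\theta+\eta_Q-\eta_P+o(1)}\le p^{\eta_Q-\eta_P+o(1)}.$$
By Lemma 8, outside an event of vanishing probability, success requires at least $p^{\eta_Q-o(1)}$ such items. Markov's inequality gives $P_e\to1$. ∎

## VI. CONCLUSION

For every channel that depends on the number of defectives in a pool, and every sparsity exponent in $(0,1)$, blind decoders reach the exact informed thresholds of the designs studied here. With spatial coupling they do so in nearly linear time.

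Three questions remain. Our converses concern three specific designs, and outside Corollary 1 we do not claim optimality over all designs. The best density $\nu$ generally depends on the channel, and we have not studied how to choose it for a family of channels. Finally, $L$ grows very slowly, so useful finite-length guarantees would need a separate analysis.

## APPENDIX A: PROOF OF LEMMA 3

Let $\varphi(\lambda)=\sum_k\pi_{\nu-\lambda}(k)H(V_k^\lambda)$. This function is continuous on $[0,\nu]$, and $\varphi(\nu)-\varphi(0)=H(Y)-H(Y\mid N)=I$.

For $\lambda>0$, the support of $V_k^\lambda$ does not depend on $\lambda$ and contains that of $V_{k+1}^\lambda$. Since $\partial_\lambda V_k^\lambda=V_{k+1}^\lambda-V_k^\lambda$,
$$\partial_\lambda H(V_k^\lambda)=D_{\rm KL}(V_{k+1}^\lambda\|V_k^\lambda)+H(V_{k+1}^\lambda)-H(V_k^\lambda).$$
By data processing, the divergence is at most $\mathbb E\log((Z+1)/\lambda)\le\log(1+1/\lambda)$, where $Z\sim\pi_\lambda$. This bound is uniform in $k$, so $\varphi$ may be differentiated term by term on $(0,\nu)$.

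We have $\partial_\lambda\pi_{\nu-\lambda}(k)=\pi_{\nu-\lambda}(k)-\pi_{\nu-\lambda}(k-1)$. The entropy differences cancel, leaving $\varphi'(\lambda)=J(\nu-\lambda,\lambda)\ge0$. Integration gives the first claim.

For the second, note that
$$e^\lambda(V_1^\lambda-V_0^\lambda)=\sum_k\frac{\lambda^k}{k!}(W_{k+1}-W_k).$$
The $W_k$ are not all equal, so some coordinate is a nonzero entire function of $\lambda$. It has finitely many zeros in $[0,\nu]$. ∎

## APPENDIX B: PROOF OF LEMMA 5

Only main tests matter here, so restrict all columns to them. We may assume that all columns have size at most $\bar w$. Put $\bar q=\max_Fq_F=O(L^2/d)$ and $\omega=(\log p)/L^3$.

Let $E=S\triangle S'$ be nonempty, and let $Z_j=\bigcup_{j'\in E\setminus\{j\}}\partial j'$. The labelings used in $T_j(S)$ and $T_j(S')$ differ only on $Z_j$. By (5),
$$|T_j(S)-T_j(S')|\le2L|\partial j\cap Z_j|+\bar q\,e^L\,\bar w\,\delta d.$$
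The last term is $O(L^2e^L\delta\log p)=o(\tau)$, and $2L\omega=o(\tau)$. It therefore suffices to show that, for every $E$ with $1\le|E|\le\delta d$, at most $|E|/2$ items have $|\partial j\cap Z_j|>\omega$.

Suppose this fails for some $E$. Let $A$ be the union of $E$ with $\lfloor|E|/2\rfloor+1$ such items. Then $|A|\le2|E|\le2\delta d$. At least $|A|/4$ members of $A$ share more than $\omega$ tests with the rest of $A$. Hence
$$X(A):=\sum_i\max\{N_i(A)-1,0\}\ge\omega|A|/8.\tag{10}$$

Now fix any $A$ of size $u\le2\delta d$, and reveal its columns in order. Then $X(A)$ is the sum, over the columns, of the number of tests shared with earlier columns. The earlier columns cover at most $2\delta d\bar w$ tests. Take $e^\lambda=\delta^{-1/2}$. Successive applications of (4) give
$$\mathbb E\big[e^{\lambda X(A)};\ \text{all columns of $A$ have size}\le\bar w\big]\le\exp\big(2u\bar q\,\delta d\,\bar w\,e^\lambda\big)\le p^u,$$
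because $L^2\delta^{1/2}\to0$.

Also $\lambda=(\log\log p)/8$, so $\lambda\omega/8\ge4\log p$ for large $p$. Thus (10) holds, together with the size bound, with probability at most $p^{-3u}$. There are at most $p^u$ sets of size $u$, and $\sum_{u\ge1}p^{-2u}\to0$. ∎
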